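\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\title{A Tight Factor of Two for Gromov-Wasserstein Coarsening\\ from Pair-Merge Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a network can be coarsened in the Gromov-Wasserstein geometry by a rule that sees only the node masses and the distortions caused by merging single pairs of nodes, a representation introduced by Taveras, Segarra and Uribe.
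We show that, for the squared distortion and with no limit on running time, the best worst-case approximation ratio of such a rule is exactly $2$.
The lower bound holds for randomized rules, on metric spaces with distances in $\{2,3,4\}$, and with any constant factor more supernodes than the optimum uses.
For symmetric networks with uniform measure, $M^{\Theta(1/\epsilon)}$ supernodes are necessary and sufficient for such a rule to come within $1+\epsilon$ of the best $M$-node coarsening.
In comparison, $k$-means Greedy Pair Coarsening (KGPC) has worst-case ratio $\Theta(N)$ on $N$ nodes when its clustering step is solved exactly.
Finally, the distortions caused by at most two merges determine the coarsening objective exactly.
\end{abstract}

\section{Introduction}

Graph coarsening replaces a large network by a small one whose nodes are groups of the original nodes.
Many methods judge the result by how well it preserves a spectrum \cite{loukas}.
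The Gromov-Wasserstein (GW) geometry \cite{memoli,chowdhury} offers a different criterion, which compares the weights of networks of different sizes directly.
Chen et al.\ \cite{chen} related this criterion to spectral coarsening, and Beier and Eckstein \cite{beier} recently established existence results, rates and a Lloyd-type algorithm for the version in which nodes may split their mass.

Taveras, Segarra and Uribe \cite{taveras} proposed to represent a network by the matrix $H$ whose $(i,j)$ entry is the distortion caused by merging nodes $i$ and $j$.
Their Greedy Pair Coarsening (GPC) recomputes these distortions after every merge.
Their faster $k$-means Greedy Pair Coarsening (KGPC) computes $H$ once and chooses its partition from $H$ alone.
They gave no guarantee for KGPC, and asked for an upper bound on the coarsening objective in terms of these first-order distortions.
Behind this lies a question about the representation itself.
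Different graphs can share a spectrum \cite{vandam}, and different networks may likewise share $H$.
\textit{We determine how much this ambiguity costs.}

The closest earlier results concern block approximations of matrices.
Puolam\"aki et al.\ \cite{puolamaki} and Anagnostopoulos et al.\ \cite{adk} showed that clustering rows and columns separately loses at most a factor $2$ in squared error, and Riondato et al.\ \cite{riondato} used row clustering to summarize graphs.
Our bound of $2$ adapts their projection argument to $H$.
Those works analyze particular algorithms.
We know of no earlier lower bound for all rules that use $H$, or for all rules that use the distances between rows.
For ordinary $k$-means no such bound can exist: the costs of merging pairs determine the objective, although merging greedily can perform badly \cite{grs}.
Extra clusters are also much more effective there, since $O(k\log(1/\epsilon))$ centers give ratio $1+\epsilon$ in polynomial time for fixed $\epsilon$ \cite{mmsw,hsu}.

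Our contributions are the following, with all ratios referring to the squared distortion.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item We construct metric spaces with identical $H$ on which every rule that uses $M^\gamma$ supernodes loses a factor approaching $2/(1+\sqrt{1-1/\gamma})$ against the best $M$-node coarsening.
At $\gamma=1$ this equals $2$.
We match it with an explicit upper bound on the objective in terms of $H$, which answers the question of \cite{taveras}.
\item For symmetric networks with uniform measure, we show that the number of supernodes needed to reach ratio $1+\epsilon$ from $H$ is $M^{\Theta(1/\epsilon)}$.
The rules behind our two upper bounds use exhaustive search.
\item We show that KGPC with an exact clustering step has worst-case ratio $\Theta(N)$, and that this order is reached on unweighted graphs with $M=5$.
\item We give an exact formula for the objective in terms of the distortions of one and two merges, so the barrier disappears at second order.
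\end{enumerate}

\section{Preliminaries}

\textbf{Networks and Coarsenings:}
A network $G=(S,\mu)$ on $V=\{1,\dots,N\}$ consists of a real matrix $S=(s_{ij})$ and a probability vector $\mu$ with positive entries.
The sets of a partition $\cP$ of $V$ are called supernodes.
If $i\in A\in\cP$ and $j\in B\in\cP$, let $\bar s_{ij}$ be the $\mu\otimes\mu$-average of $S$ over $A\times B$.
The coarsening objective of \cite{taveras} is the squared distortion of the coupling that sends each node to its supernode,
\begin{equation}\label{eq:objective}
D(\cP)=\sum_{i,j}\mu_i\mu_j(s_{ij}-\bar s_{ij})^2 .
\end{equation}
We write $\OPT_M$ for its minimum over partitions with at most $M$ supernodes, and $D_G$ when the network needs to be named.
The common refinement of $\cP$ and $\cR$ is $\cP\wedge\cR$.

\textbf{Projections:}
Matrix norms are Frobenius norms, and $J$ is the all-ones matrix.
Let $X=\diag(\mu)^{1/2}S\diag(\mu)^{1/2}$.
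Given $\cP$, let $P$ be the orthogonal projection onto the span of the vectors $\diag(\mu)^{1/2}\mathbf 1_A$, $A\in\cP$, and let $Q=I-P$.
Then $(PXP)_{ij}=\sqrt{\mu_i\mu_j}\,\bar s_{ij}$, and $X-PXP$ is the orthogonal sum of $QXP$, $PXQ$ and $QXQ$.
Hence
\begin{equation}\label{eq:proj}
D(\cP)=\|X-PXP\|^2=\|QX\|^2+\|XQ\|^2-\|QXQ\|^2 .
\end{equation}
The map $X\mapsto PXP$ is an orthogonal projection whose range grows when $\cP$ is refined.
Thus refinement never increases $D$.

\textbf{First-Order Rules:}
For $i\ne j$, let $H_{ij}\geq0$ be the distortion of merging $i$ and $j$.
That is, $H_{ij}^2$ is the value of $D$ when $\{i,j\}$ is the only supernode that is not a singleton.
Set $H_{ii}=0$.
For this partition $Q=u_{ij}u_{ij}^\top$, where $u_{ij}=(\sqrt{\mu_j}\,\mathbf 1_{\{i\}}-\sqrt{\mu_i}\,\mathbf 1_{\{j\}})/\sqrt{\mu_i+\mu_j}$, so
\begin{equation}\label{eq:H}
H_{ij}^2=\|u_{ij}^\top X\|^2+\|Xu_{ij}\|^2-(u_{ij}^\top Xu_{ij})^2 .
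\end{equation}
If $\mu$ is uniform and $S$ is symmetric with zero diagonal, this becomes
\begin{equation}\label{eq:Hunif}
N^2H_{ij}^2=(S^2)_{ii}+(S^2)_{jj}-2(S^2)_{ij}-s_{ij}^2 .
\end{equation}
A \emph{first-order rule} is any map, possibly randomized, from $(H,\mu,M)$ to a partition of $V$.
It returns at most $M$ supernodes unless we say otherwise.
It has ratio $\rho$ on a class of networks if its output satisfies $\EE\,D(\cP)\le\rho\,\OPT_M$ for every network in the class and every $M$.
Metric spaces are represented by their distance matrices, and simple graphs by their adjacency matrices, both with uniform measure.

\section{Coarsening from Pair-Merge Distortions}

We begin with the bound requested in \cite{taveras}.
For a pair $e=\{i,j\}$ inside a supernode $A$ of $\cP$, put $w_e=(\mu_i+\mu_j)/\mu(A)$, and define
\begin{equation}\label{eq:Phi}
\Phi(\cP)=\sum_{A\in\cP}\ \sum_{e\subseteq A,\ |e|=2}w_eH_e^2 .
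\end{equation}
This is the classical formula for the $k$-means cost in terms of the costs of merging pairs.
For coarsening it overcounts, because one weight can be affected by a merge at each of its two endpoints.

\begin{prop}\label{prop:sandwich}
For every network and every partition, $D(\cP)\le\Phi(\cP)\le2D(\cP)$.
Consequently, the first-order rule that minimizes $\Phi$ has ratio $2$ on all networks.
\end{prop}

\subsection{A Lower Bound for Every First-Order Rule}

Our main result is that no other use of $H$ has a better worst-case ratio, and that extra supernodes help only slowly.
For $\gamma\ge1$, let
\[
\rho(\gamma)=\frac{2}{1+\sqrt{1-1/\gamma}} .
\]
This function is continuous, with $\rho(1)=2$ and $\rho(\gamma)\ge1+1/(4\gamma)$.

\begin{prop}\label{prop:lower}
Let $\gamma\ge1$ and $\delta>0$.
For every sufficiently large $M$ there is a finite family of mutually isometric metric spaces on one node set, with nonzero distances in $\{2,3,4\}$, such that
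\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all members have the same matrix $H$;
\item if $G$ is a uniformly random member, every fixed partition $\cP$ with at most $M^\gamma$ supernodes satisfies $\EE\,D_G(\cP)\ge(\rho(\gamma)-\delta)\,\OPT_M$.
\end{enumerate}
Hence no first-order rule with at most $M^\gamma$ supernodes has ratio below $\rho(\gamma)$.
\end{prop}

The construction has two kinds of nodes.
Row nodes are words of length $d$ over a large alphabet.
Column nodes form $d$ groups, and each group is linked to one position of the word.
A fraction $p$ of the groups can be compressed with negligible loss, while the others cannot be compressed to any useful extent.
A good coarsening therefore classifies the words by the positions linked to the compressible groups, and retains a fraction $p$ of the signal.
The two types of groups have the same second moments, and we arrange that $H$ does not reveal which position is linked to which group.
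With $M^\gamma$ supernodes a rule can record at most about a fraction $\gamma p$ of the positions.
Since it chooses them blindly, it retains at most about $\gamma p^2$ of the signal.
The resulting ratio $(1-\gamma p^2)/(1-p)$ has supremum $\rho(\gamma)$.

Letting $\gamma$ decrease to $1$ and using Proposition~\ref{prop:sandwich} gives the exact constant.

\begin{cor}\label{cor:two}
For every constant $C\geq1$, the best ratio on all networks of a first-order rule with at most $CM$ supernodes is exactly $2$.
\end{cor}

Unweighted graphs behave differently for an arithmetic reason.
Their edges can be read from parities in $H$, by an argument familiar from Seidel switching \cite{seidel}.
However, a relative error of order $1/N$ is enough to restore the lower bound.

\begin{prop}\label{prop:simple}
A simple graph with an even number of nodes is determined by $H$.
On the other hand, for $\gamma\geq 1$, $\delta>0$ and all large $M$, part (ii) of Proposition~\ref{prop:lower} holds for a family of isomorphic simple bipartite graphs that have the same $S^2$ and satisfy $(1-2/N)\bar H_{ij}^2\le H_{ij}^2\le\bar H_{ij}^2$ for one common matrix $\bar H$.
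\end{prop}

Since $S^2$ is the Gram matrix of the rows, the lower bound $\rho(\gamma)$ also applies, on unweighted graphs, to every method that uses only the distances between adjacency rows.

\subsection{The Number of Supernodes Needed for Ratio $1+\epsilon$}

The excess $\rho(\gamma)-1$ has the correct order.
To see this, fix integers $k,L\ge1$ and consider the following first-order rule, an energy increment procedure in the style of Frieze and Kannan \cite{fk}.
Start from $\cP_0=\{V\}$, and for $j=1,\dots,k$:
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item choose a partition $\cR_j$ with at most $M$ supernodes that minimizes $\Phi(\cP_{j-1}\wedge\cR_j)$;
\item form $\cP_j$ from $\cP_{j-1}\wedge\cR_j$ by splitting every supernode with fewer than $L$ nodes into singletons.
\end{enumerate}
The second step ensures that the error $\Phi-D$ is almost monotone under refinement.

\begin{prop}\label{prop:upper}
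For every symmetric network with uniform measure, $\cP_k$ has at most $LM^k$ supernodes and
$D(\cP_k)\le(1+1/k+1/L)\,\OPT_M$.
\end{prop}

\begin{cor}\label{cor:eps}
Let $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil+1$.
On symmetric networks with uniform measure, some first-order rule has ratio $1+\epsilon$ with at most $k^2M^k$ supernodes.
No first-order rule has this ratio with at most $M^\gamma$ supernodes if $1\leq\gamma<(1+\epsilon)^2/(4\epsilon)$.
\end{cor}

For the first claim, take $L=k^2$ and note that $1/k+1/k^2\le1/(k-1)\leq\epsilon$.
For the second, the condition on $\gamma$ is equivalent to $\rho(\gamma)>1+\epsilon$.

\subsection{$k$-means Greedy Pair Coarsening}

KGPC assumes a uniform measure and treats the rows of $H$ as feature vectors.
It is described in \cite{taveras} both as $k$-means on $H$ and through a two-sided objective.
These correspond to minimizing
\[
\Psi_1(\cP)=\|QH\|^2\qquad\text{and}\qquad\Psi_2(\cP)=\|H-PHP\|^2,
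\]
respectively.
A difference between two nodes may show up in just two columns of $H$, or in nearly all of them.
Both objectives therefore weight some differences about $N$ times more heavily than others.

\begin{prop}\label{prop:kgpc}
Let $\mu$ be uniform, and let $\widehat\cP$ minimize $\Psi_1$ or $\Psi_2$ among partitions with at most $M$ supernodes.
Then $D(\widehat\cP)\le8N\,\OPT_M$.
For every $N\ge700$ there is a simple graph on $N$ nodes for which, with $M=5$, every such minimizer satisfies $D(\widehat\cP)\ge(N/500)\,\OPT_5$.
\end{prop}

Replacing $\Psi_1$ or $\Psi_2$ by $\Phi$ thus improves the ratio from $\Theta(N)$ to $2$ with the same information.

\subsection{Second-Order Distortions}

The information missing from $H$ is supplied by one more merge.
Let $\mathcal T(\cP)$ be the set of partitions with exactly $N-2$ supernodes that refine $\cP$.
Such a partition $\tau$ merges either two disjoint pairs $e,f$ or one triple $B\subseteq A\in\cP$.
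Put $w_\tau=w_ew_f$ in the first case and $w_\tau=(\mu(B)/\mu(A))^2$ in the second.

\begin{prop}\label{prop:second}
For every network and every partition,
\begin{equation}\label{eq:second}
D(\cP)=\Phi(\cP)-\sum_{\tau\in\mathcal T(\cP)}w_\tau\bigl(\Phi(\tau)-D(\tau)\bigr).
\end{equation}
In particular, $\mu$ and the distortions of at most two merges determine the optimal partitions for every $M$.
\end{prop}

\section{Numerical Examples}

\textbf{A Four-Node Graph:}
Take the graph with edges $\{1,3\}$ and $\{2,4\}$, and multiply all squared distortions by $16$.
Merging an adjacent pair costs $1$, and merging any other pair costs $2$.
The partition $\{1,3\},\{2,4\}$ has $D=\Phi=2$, while $\{1,2\},\{3,4\}$ has $D=2$ and $\Phi=4$.
Both inequalities of Proposition~\ref{prop:sandwich} are therefore attained.
For the partition with one supernode, $D=3$ and $\Phi=5$.
Each of the four triples has $D=26/9$ and $\Phi=10/3$, so \eqref{eq:second} reads
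$3=5-\frac14(0+2+2)-4\cdot\frac9{16}\cdot\frac49$.

\vspace{1mm}\noindent
\textbf{The Effect of Extra Supernodes:}
Table~\ref{tab} evaluates Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$k$ & 1 & 2 & 3 & 5 & 10\\
\midrule
Lower bound $\rho(k)$ & 2 & 1.172 & 1.101 & 1.056 & 1.026\\
Upper bound $1+1/k$ & 2 & 1.500 & 1.333 & 1.200 & 1.100\\
\bottomrule
\end{tabular}
\caption{Rounded bounds on the best ratio of a first-order rule with $LM^k$ supernodes, in the limit of a large constant $L$, for symmetric networks with uniform measure.}
\label{tab}
\end{table}

\section{Discussion}

We showed that pair-merge distortions suffice to coarsen every network within a factor $2$ of the optimal squared distortion, and that no rule based on them can guarantee less.
The much larger worst-case loss of KGPC comes from the way it uses $H$.
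Our lower bounds concern the objective \eqref{eq:objective}, in which the coupling is the one induced by the partition.
They do not apply to GPC, which returns to the network after each merge.

Two questions remain open.
The first is the leading constant in the exponent of Corollary~\ref{cor:eps}, which lies between $1/4$ and $1$.
The second is whether a ratio below $2$ is possible for restricted representations, such as the signless Laplacians used in \cite{chen}.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{loukas} A.~Loukas, ``Graph reduction with spectral and cut guarantees,'' \emph{Journal of Machine Learning Research}, vol.~20, 2019.
\bibitem{memoli} F.~M\'emoli, ``Gromov-Wasserstein distances and the metric approach to object matching,'' \emph{Foundations of Computational Mathematics}, vol.~11, 2011.
\bibitem{chowdhury} S.~Chowdhury and F.~M\'emoli, ``The Gromov-Wasserstein distance between networks and stable network invariants,'' \emph{Information and Inference}, vol.~8, 2019.
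\bibitem{chen} Y.~Chen, R.~Yao, Y.~Yang, and J.~Chen, ``A Gromov-Wasserstein geometric view of spectrum-preserving graph coarsening,'' in \emph{ICML}, 2023.
\bibitem{beier} F.~Beier and S.~Eckstein, ``Gromov-Wasserstein quantization and clustering: Structure, rates, and algorithms,'' arXiv:2608.11016, 2026.
\bibitem{taveras} C.~A. Taveras, S.~Segarra, and C.~A. Uribe, ``Gromov-Wasserstein graph coarsening,'' arXiv:2511.08733, 2025.
\bibitem{vandam} E.~R. van Dam and W.~H. Haemers, ``Which graphs are determined by their spectrum?'' \emph{Linear Algebra and its Applications}, vol.~373, 2003.
\bibitem{puolamaki} K.~Puolam\"aki, S.~Hanhij\"arvi, and G.~C. Garriga, ``An approximation ratio for biclustering,'' \emph{Information Processing Letters}, vol.~108, 2008.
\bibitem{adk} A.~Anagnostopoulos, A.~Dasgupta, and R.~Kumar, ``A constant-factor approximation algorithm for co-clustering,'' \emph{Theory of Computing}, vol.~8, 2012.
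\bibitem{riondato} M.~Riondato, D.~Garc\'ia-Soriano, and F.~Bonchi, ``Graph summarization with quality guarantees,'' \emph{Data Mining and Knowledge Discovery}, vol.~31, pp.~314--349, 2017.
\bibitem{grs} A.~Gro{\ss}wendt, H.~R\"oglin, and M.~Schmidt, ``Analysis of Ward's method,'' in \emph{SODA}, 2019.
\bibitem{mmsw} K.~Makarychev, Y.~Makarychev, M.~Sviridenko, and J.~Ward, ``A bi-criteria approximation algorithm for $k$-means,'' in \emph{APPROX/RANDOM}, 2016.
\bibitem{hsu} D.~Hsu and M.~Telgarsky, ``Greedy bi-criteria approximations for $k$-medians and $k$-means,'' arXiv:1607.06203, 2016.
\bibitem{seidel} J.~J. Seidel, ``A survey of two-graphs,'' in \emph{Colloquio Internazionale sulle Teorie Combinatorie}, 1976.
\bibitem{fk} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
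\end{thebibliography}

\appendix
\section{Proofs Deferred from the Main Text}

\subsection{Proof of Proposition \ref{prop:sandwich}}

Sums over $e$ run over the pairs that lie inside a supernode of $\cP$.
We have
\begin{equation}\label{eq:frame}
Q=\sum_e w_e\,u_eu_e^\top .
\end{equation}
Indeed, on a supernode $A$ both sides have diagonal entries $1-\mu_i/\mu(A)$ and off-diagonal entries $-\sqrt{\mu_i\mu_j}/\mu(A)$, and both vanish between supernodes.
By \eqref{eq:H} and \eqref{eq:frame},
\[
\Phi(\cP)=\|QX\|^2+\|XQ\|^2-\sum_ew_e(u_e^\top Xu_e)^2 .
\]
Subtracting \eqref{eq:proj} gives
\begin{equation}\label{eq:Gamma}
\Gamma(\cP):=\Phi(\cP)-D(\cP)=\|QXQ\|^2-\sum_ew_e(u_e^\top Xu_e)^2 .
\end{equation}
Since $u_e$ is a unit vector with $Qu_e=u_e$, we have $(u_e^\top Xu_e)^2\le\|QXu_e\|^2$.
By \eqref{eq:frame}, $\sum_ew_e\|QXu_e\|^2=\|QXQ\|^2$.
Therefore
\begin{equation}\label{eq:Gammabounds}
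0\le\Gamma(\cP)\le\|QXQ\|^2\le D(\cP),
\end{equation}
which proves both inequalities.
If $\cP$ minimizes $\Phi$ and $\cP^*$ minimizes $D$, then $D(\cP)\le\Phi(\cP)\le\Phi(\cP^*)\le2\,\OPT_M$.
\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\textbf{Parameters.}
For $\gamma=1$, the function $(1-\gamma p^2)/(1-p)$ equals $1+p$, which tends to $\rho(1)$ as $p\to1$.
For $\gamma>1$, it equals $\rho(\gamma)$ at $p=1-\sqrt{1-1/\gamma}$.
We may assume $\delta<1$ and fix integers $d>m\ge1$ such that $p=m/d$ satisfies
\begin{equation}\label{eq:p}
\frac{1-\gamma p^2}{1-p}>\rho(\gamma)-\delta .
\end{equation}
Let $q$ be the largest power of two with $q^m+2m(q-1)+1\le M$.
Asymptotic notation refers to $M\to\infty$ with $\gamma,d,m$ fixed.
Thus $q\to\infty$ and $\ln M=m\ln q+O(1)$.

\vspace{1mm}\noindent
\textbf{Construction.}
Let $\Omega$ be the vector space over $\mathbb F_2$ with $q$ elements.
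Let $\mathcal B$ be the set of all $f:\Omega\to\{\pm1\}$ with $\sum_zf(z)=0$, and let $b=|\mathcal B|=\binom q{q/2}\ge2^q/(q+1)$.
Let $\mathcal X\subseteq\mathcal B$ consist of the $q-1$ nontrivial characters of $\Omega$ and their negatives.
Whether $f$ is uniform on $\mathcal B$ or on $\mathcal X$,
\begin{equation}\label{eq:kappa}
\EE f(z)=0,\qquad
\EE f(z)f(z')=\kappa(z,z'):=\begin{cases}1,&z=z',\\-1/(q-1),&z\ne z'.\end{cases}
\end{equation}
For $\mathcal B$ this follows from symmetry and $\sum_{z'}f(z')=0$.
For $\mathcal X$ it follows from orthogonality of characters.

The row nodes are the $r=q^d$ words $x\in R=\Omega^d$.
The column nodes form groups $C_1,\dots,C_d$, each of size $n=8(q-1)b$, so $N=r+nd$.
Each column node $c$ carries a function $f_c$:
\begin{itemize}[itemsep=0pt]
\item in a group $C_g$ with $g\le m$, every $f\in\mathcal X$ is carried by $4b$ nodes;
\item in a group $C_g$ with $g>m$, every $f\in\mathcal B$ is carried by $8(q-1)$ nodes.
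\end{itemize}
Divide the column nodes into quadruples, each consisting of nodes with the same group and the same function.
For a permutation $\sigma$ of $\{1,\dots,d\}$, define
\[
W(x,c)=f_c(x_{\sigma(g)})\qquad(x\in R,\ c\in C_g).
\]
In the network $G^\sigma$, a row node $x$ and a column node $c$ are at distance $3+W(x,c)$.
Distinct nodes of one quadruple are at distance $4$, and all other pairs of distinct nodes are at distance $3$.
These distances lie in $\{2,3,4\}$, so the triangle inequality holds.
Permuting the positions of the words shows that all $G^\sigma$ are isometric.

The distance matrix is $S=3J+Z$, where
\[
Z=\begin{bmatrix}-3I&W\\W^\top&F\end{bmatrix}
\]
and $F$ is block diagonal, with a $4\times4$ block $J-4I$ on each quadruple.
The columns of $W$ in a quadruple are equal, and the columns of this block sum to zero.
Hence $WF=0$ and
\[
Z^2=\begin{bmatrix}9I+WW^\top&-3W\\-3W^\top&W^\top W+F^2\end{bmatrix}.
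\]

\vspace{1mm}\noindent
\textbf{The matrix $H$ does not depend on $\sigma$.}
By \eqref{eq:kappa}, $(WW^\top)(x,x')=n\sum_{l=1}^d\kappa(x_l,x'_l)$.
The entry $(W^\top W)(c,c')$ equals $(r/q)\sum_zf_c(z)f_{c'}(z)$ if $c$ and $c'$ are in the same group.
It is zero otherwise, because the two functions have mean zero and are evaluated at different positions.
So the diagonal blocks of $Z^2$ do not depend on $\sigma$.

Differences of rows are the same in $S$ and in $Z$, so \eqref{eq:Hunif} gives
\[
N^2H_{ij}^2=(Z^2)_{ii}+(Z^2)_{jj}-2(Z^2)_{ij}-s_{ij}^2 .
\]
If $i,j$ are both row nodes or both column nodes, no term depends on $\sigma$.
For a row node $x$ and a column node $c$, the last two terms add up to
\[
6W(x,c)-\bigl(3+W(x,c)\bigr)^2=-10 .
\]
This proves (i).

\vspace{1mm}\noindent
\textbf{Reduction to $W$.}
Put
\[
Z_0=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad
\Lambda=\|Z_0\|^2=2rnd,\qquad
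\ell_\sigma(\cP)=\frac{\|Z_0-PZ_0P\|^2}{\Lambda}\in[0,1].
\]
The map $Y\mapsto Y-PYP$ is an orthogonal projection that annihilates $J$, and $\|Z-Z_0\|^2=9r+12nd\le12N$.
It follows that
\[
\Bigl|\sqrt{N^2D_{G^\sigma}(\cP)/\Lambda}-\sqrt{\ell_\sigma(\cP)}\Bigr|\le\sqrt{12N/\Lambda}=o(1).
\]
Thus, uniformly in $\sigma$ and $\cP$,
\begin{equation}\label{eq:reduce}
N^2D_{G^\sigma}(\cP)/\Lambda=\ell_\sigma(\cP)+o(1).
\end{equation}
Below, $W_g$ is the submatrix of $W$ with columns in $C_g$, so that $\|W_g\|^2=rn$.

\vspace{1mm}\noindent
\textbf{A good partition when $\sigma$ is known.}
Classify the row nodes by $(x_{\sigma(1)},\dots,x_{\sigma(m)})$.
Classify the nodes of $C_1,\dots,C_m$ by group and function, and put all other column nodes in one supernode.
This uses $q^m+2m(q-1)+1\le M$ supernodes.
The matrices $W_1,\dots,W_m$ are constant on the resulting blocks, so $\ell_\sigma\le(d-m)/d$.
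By \eqref{eq:reduce},
\begin{equation}\label{eq:opt}
N^2\,\OPT_M/\Lambda\le1-p+o(1).
\end{equation}

\vspace{1mm}\noindent
\textbf{Every fixed partition is poor on average.}
Let $\cP$ have at most $K=M^\gamma$ supernodes.
Intersect its supernodes with $R,C_1,\dots,C_d$.
This does not increase $\ell_\sigma$, and it divides each of these sets into at most $K$ cells.
Let $P_R$ and $P_g$ be the projections that average over the cells of $R$ and of $C_g$.
Then
\begin{equation}\label{eq:split}
1-\ell_\sigma(\cP)\le\frac1{rnd}\sum_{g=1}^d\|P_RW_gP_g\|^2
\le\frac1{rnd}\Bigl(\sum_{g\le m}\|P_RW_g\|^2+\sum_{g>m}\|W_gP_g\|^2\Bigr).
\end{equation}
We have $\ln K=\gamma m\ln q+O(1)$.
By Lemma~\ref{lem:columns} below, the terms with $g>m$ contribute $o(1)$.
By Lemma~\ref{lem:rows}, the others contribute at most $\frac1d\sum_{g\le m}a_{\sigma(g)}$, where $a_1,\dots,a_d$ do not depend on $\sigma$ and have sum at most $\gamma m+o(1)$.
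For uniformly random $\sigma$, each $\sigma(g)$ is uniform, so
\[
\EE\,\ell_\sigma(\cP)\ge1-\frac{m}{d^2}\sum_{l=1}^da_l-o(1)\ge1-\gamma p^2-o(1),
\]
uniformly in $\cP$.
Together with \eqref{eq:p}, \eqref{eq:reduce} and \eqref{eq:opt}, this proves (ii) for large $M$.

By (i), the output distribution of a first-order rule is the same for all $\sigma$.
Averaging (ii) over that distribution gives some $G^\sigma$ on which the expected objective is at least $(\rho(\gamma)-\delta)\OPT_M$.
Here $\OPT_M>0$, because $M<N$ for large $M$ and the rows of a distance matrix are distinct.
Since $\delta$ is arbitrary, the last claim follows.
\qed

\vspace{2mm}
In the next two lemmas, $\Ent$ is Shannon entropy in nats.
We use its subadditivity and two standard bounds \cite{ct}.
A $\pm1$ variable with mean $t$ has entropy at most $\ln2-t^2/2$ (Pinsker's inequality).
A distribution on $q$ points whose largest probability is $t$ has entropy at most $\ln2+(1-t)\ln q$ (Fano's inequality).

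\begin{lemma}\label{lem:columns}
If $g>m$ and $C_g$ is divided into at most $K$ cells, then $\|W_gP_g\|^2\le 2rn\ln\bigl((q+1)K\bigr)/q$.
\end{lemma}

\begin{proof}
Let $c$ be uniform in $C_g$, let $Y$ be its cell, and write $f=f_c$, which is uniform on $\mathcal B$.
Put $v=\sum_{z\in\Omega}\EE\bigl(\EE[f(z)\mid Y]\bigr)^2$.
The $(x,c)$ entry of $W_gP_g$ is $\EE[f(x_{\sigma(g)})\mid Y]$, and each $z$ occurs as $x_{\sigma(g)}$ for $r/q$ words.
Hence $\|W_gP_g\|^2=rnv/q$.
On the other hand,
\[
\ln b-\ln K\le\Ent(f\mid Y)\le\sum_z\Ent(f(z)\mid Y)\le q\ln2-v/2 .
\]
Since $\ln b\ge q\ln2-\ln(q+1)$, we obtain $v\le2\ln((q+1)K)$.
\end{proof}

\begin{lemma}\label{lem:rows}
If $R$ is divided into at most $K$ cells, there are numbers $a_1,\dots,a_d$, depending only on the cells, such that $\|P_RW_g\|^2\le rn\,a_{\sigma(g)}$ for all $\sigma$ and $g$, and
\[
\sum_{l=1}^da_l\le\frac{\ln K+d\ln2}{\ln q}.
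\]
\end{lemma}

\begin{proof}
Let $x$ be uniform in $R$ and let $Y$ be its cell.
Put $\nu_l(z)=\Pr(x_l=z\mid Y)$ and $a_l=\EE\max_z\nu_l(z)$.
For $l=\sigma(g)$, the $(x,c)$ entry of $P_RW_g$ is $\sum_z\nu_l(z)f_c(z)$.
We square this and average over $c\in C_g$ using \eqref{eq:kappa}.
As $\kappa$ is negative off the diagonal,
\[
\frac{\|P_RW_g\|^2}{rn}=\EE\sum_{z,z'}\nu_l(z)\nu_l(z')\kappa(z,z')\le\EE\sum_z\nu_l(z)^2\le a_l .
\]
The bound on the sum follows from
\[
d\ln q-\ln K\le\Ent(x\mid Y)\le\sum_l\Ent(x_l\mid Y)\le d\ln2+\sum_l(1-a_l)\ln q .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:simple}}

Consider a simple graph with degrees $d_i$, and let $c_{ij}$ be the number of common neighbors of $i\neq j$.
By \eqref{eq:Hunif},
\begin{equation}\label{eq:hsimple}
h_{ij}:=N^2H_{ij}^2=d_i+d_j-2c_{ij}-s_{ij}.
\end{equation}
The sum of all degrees is even, so $\sum_{j\ne i}d_j\equiv d_i\pmod2$.
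Hence $\sum_{j\ne i}h_{ij}\equiv(N-1)d_i\pmod2$.
For even $N$ this determines the parity of every degree.
The congruence $s_{ij}\equiv h_{ij}+d_i+d_j\pmod2$ then determines the graph.

For the second claim, use the nodes and the matrix $W$ of Section~\ref{app:lower}, and join $x$ to $c$ exactly when $W(x,c)=1$.
Then $S=(Z_0+J')/2$, where $J'$ is the adjacency matrix of the complete bipartite graph between row and column nodes.
The rows of $W$ sum to zero by \eqref{eq:kappa}, and its columns sum to zero because $f_c\in\mathcal B$.
Therefore $S^2=(Z_0^2+J'^2)/4$.
This does not depend on $\sigma$, since $WW^\top$ and $W^\top W$ do not.

By \eqref{eq:hsimple}, $h_{ij}$ does not depend on $\sigma$ when $i,j$ are on the same side, and $h_{ij}=N/2-s_{ij}$ otherwise.
Replacing the latter values by $N/2$ defines $\bar H$.

If $\cP$ separates row nodes from column nodes, then $PJ'P=J'$, so $4N^2D(\cP)/\Lambda=\ell_\sigma(\cP)$.
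The good partition of Section~\ref{app:lower} has this property.
So does the refinement used in \eqref{eq:split}, and passing to it does not increase $D$.
The estimates of that section now give part (ii).
\qed

\subsection{Proof of Proposition \ref{prop:upper}}

Subsets of a set with fewer than $L$ nodes also have fewer than $L$ nodes.
By induction, $\cP_j$ is therefore obtained from $\cR_1\wedge\dots\wedge\cR_j$ by splitting its supernodes of size less than $L$ into singletons.
It has at most $LM^j$ supernodes.

Splitting a supernode into singletons deletes nonnegative terms from \eqref{eq:Phi}, so it does not increase $\Phi$.
Let $\cP^*$ attain $\OPT_M$.
By Proposition~\ref{prop:sandwich}, $\Phi(\cP_1)\le\Phi(\cP^*)\le2\,\OPT_M$.

Fix $1\le j<k$ and let $\cR=\cP_j\wedge\cP^*$.
The choice of $\cR_{j+1}$ gives $\Phi(\cP_{j+1})\le\Phi(\cR)$.
Since $\cR$ refines $\cP^*$, \eqref{eq:Gammabounds} gives $\Gamma(\cR)\le D(\cR)\le\OPT_M$.
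Lemma~\ref{lem:monotone} below then yields $\Gamma(\cP_j)\ge\Gamma(\cR)-\OPT_M/L$.
Consequently,
\begin{align*}
D(\cP_k)\le D(\cP_j)&=\Phi(\cP_j)-\Gamma(\cP_j)\\
&\le\Phi(\cP_j)-\Phi(\cR)+D(\cR)+\OPT_M/L\\
&\le\Phi(\cP_j)-\Phi(\cP_{j+1})+(1+1/L)\,\OPT_M .
\end{align*}
Adding these $k-1$ inequalities to $D(\cP_k)\le\Phi(\cP_k)$, we get
\[
kD(\cP_k)\le\Phi(\cP_1)+(k-1)(1+1/L)\,\OPT_M\le(k+1+k/L)\,\OPT_M .
\]
Dividing by $k$ completes the proof.
\qed

\begin{lemma}\label{lem:monotone}
Let $S$ be symmetric and $\mu$ uniform.
Suppose that every supernode of $\cP$ is a singleton or has at least $L$ nodes, and that $\cR$ refines $\cP$.
Then $\Gamma(\cP)\ge(1-1/L)\,\Gamma(\cR)$.
\end{lemma}

\begin{proof}
We first compute $\Gamma$ for an arbitrary partition.
Write $Q=\sum_AQ_A$, where $Q_A$ is the diagonal block belonging to the supernode $A$.
Fix $A$ of size $n\ge2$, and view $T=Q_AXQ_A=(t_{ij})$ as a symmetric $n\times n$ matrix with zero row sums.
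The contribution of $A$ to the sum in \eqref{eq:Gamma} is
\begin{equation}\label{eq:eA}
\frac1n\sum_{i,j\in A}\Bigl(\frac{t_{ii}+t_{jj}}2-t_{ij}\Bigr)^2
=\frac12\sum_it_{ii}^2+\frac{(\tr T)^2}{2n}+\frac{\|T\|^2}n .
\end{equation}
Project $T$ onto the space of matrices $Q_A\Delta Q_A$ with $\Delta$ diagonal.
This gives an orthogonal decomposition $T=T_0^A+T_1^A+T_2^A$, where
\[
T_0^A=\alpha Q_A,\qquad T_1^A=Q_A\diag(y)Q_A\quad\text{with }\textstyle\sum_iy_i=0,
\]
and the remainder $T_2^A$ has zero diagonal.
The diagonal entries of $T_0^A$ and $T_1^A$ are $\alpha(1-1/n)$ and $(1-2/n)y_i$.
Their squared norms are $\alpha^2(n-1)$ and $(1-2/n)\|y\|^2$.
Thus
\[
\sum_it_{ii}^2=(1-1/n)\|T_0^A\|^2+(1-2/n)\|T_1^A\|^2,\qquad(\tr T)^2=(n-1)\|T_0^A\|^2,
\]
and \eqref{eq:eA} equals $\|T_0^A\|^2+\frac12\|T_1^A\|^2+\frac1n\|T_2^A\|^2$.
Singletons have $Q_A=0$ and contribute nothing, so
\[
\Gamma=\sum_{A\ne B}\|Q_AXQ_B\|^2+\sum_{A:\,|A|\geq2}\Bigl[\frac12\|T_1^A\|^2+\Bigl(1-\frac1{|A|}\Bigr)\|T_2^A\|^2\Bigr].
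\]

Let $\bar\Gamma$ be the same expression with each factor $1-1/|A|$ replaced by $1$.
For diagonal $\Delta$ and $A\neq B$ we have $Q_A\Delta Q_B=0$.
Hence
\[
\bar\Gamma=\frac12\min_\Delta\|Q(X-\Delta)Q\|^2+\frac12\min_{\Delta'}\|Q(X-\Delta')Q\|^2,
\]
where $\Delta$ ranges over all diagonal matrices, and $\Delta'$ over those whose diagonal is constant on each supernode.
Indeed, the first minimum removes every $T_0^A$ and $T_1^A$, and the second removes every $T_0^A$.
Refining the partition shrinks the range of $Q$ and enlarges the set of admissible $\Delta'$, so it does not increase $\bar\Gamma$.
We conclude that
\[
\Gamma(\cP)\ge(1-1/L)\,\bar\Gamma(\cP)\ge(1-1/L)\,\bar\Gamma(\cR)\ge(1-1/L)\,\Gamma(\cR).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:kgpc}}

Write $H_i$ for the $i$-th row of $H$.
Since $H$ is symmetric, \eqref{eq:proj} applied to $H$ gives $\Psi_1\le\Psi_2\le2\Psi_1$.
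By \eqref{eq:frame},
\begin{equation}\label{eq:Psi}
\Psi_1(\cP)=\sum_{A\in\cP}\frac1{|A|}\sum_{\{i,j\}\subseteq A}\|H_i-H_j\|^2 .
\end{equation}
Moreover, $\Psi_1(\cP)\ge\|u_{ij}^\top H\|^2=\frac12\|H_i-H_j\|^2$ whenever $i$ and $j$ share a supernode.

\vspace{1mm}\noindent
\textbf{Upper bound.}
Fix $i\ne j$.
Let $\Pi$ be the permutation matrix that exchanges them, and let $P$ be the projection for merging them.
Then $\Pi PXP\Pi=PXP$, so $\|X-\Pi X\Pi\|\le2\|X-PXP\|=2H_{ij}$.

As a function of $X$, each $H_{il}$ is a seminorm bounded by $\|X\|$.
For $l\notin\{i,j\}$ we have $H_{jl}(X)=H_{il}(\Pi X\Pi)$, and hence $|H_{il}-H_{jl}|\le2H_{ij}$.
For $l\in\{i,j\}$, this difference equals $H_{ij}$.
Thus
\[
2H_{ij}^2\le\|H_i-H_j\|^2\le4NH_{ij}^2 .
\]
Comparing \eqref{eq:Psi} with \eqref{eq:Phi} gives $\Phi\le\Psi_1\le2N\Phi$.
By Proposition~\ref{prop:sandwich}, $D\le\Psi_1\le\Psi_2\le8ND$ on every partition, which proves the upper bound.

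\vspace{1mm}\noindent
\textbf{Lower bound.}
Let $s=\lfloor(N-5)/74\rfloor\ge9$.
Take the disjoint union of two stars with $s$ leaves each, one triangle, and $t=N-2s-5\ge72s$ isolated nodes.
We scale $H$ by $N$, and $D,\Psi_1,\Psi_2$ by $N^2$, so that $H_{ij}=\sqrt{h_{ij}}$ with $h_{ij}$ given by \eqref{eq:hsimple}.

Keep the two centers as singletons, use one supernode for the leaves of each star, and merge the triangle with the isolated nodes.
Only the block containing the six nonzero entries of the triangle is not constant.
Hence $\OPT_5\le6$.

Next consider the partition whose supernodes are the pair of centers, the two sets of leaves, the triangle, and the set of isolated nodes.
The rows of $H$ are equal within each set of leaves and within the isolated nodes.
The triangle contributes $2$ to $\Psi_1$.
The two centers have $h=2s$ between them, and each has $h=s$ to its own leaves and $h=s+1$ to the other leaves.
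They contribute
\[
\tfrac12\bigl(4s+2s(\sqrt{s+1}-\sqrt s)^2\bigr)\le2s+\tfrac14 .
\]
This partition therefore has $\Psi_1\le3s$ and $\Psi_2\le6s$.
For either objective, it follows that $\Psi_1(\widehat\cP)\le6s$.

If $z$ is isolated, then $H_{iz}=\sqrt{d_i}$ for every node $i$.
A supernode containing two nodes with different degrees in $\{0,1,2\}$ would thus give $\Psi_1\ge\frac12t(\sqrt2-1)^2>6s$.
So $\widehat\cP$ has no such supernode.

Suppose that both centers are singletons in $\widehat\cP$.
The three remaining degree classes must then be the other three supernodes, and in particular all $2s$ leaves lie together.
Leaves of different stars have rows that differ by $\sqrt2$ in $2s$ columns.
By \eqref{eq:Psi}, $\Psi_1(\widehat\cP)\ge s^2\cdot4s/(2s)=2s^2>6s$, a contradiction.

Some center $a$ therefore shares its supernode with another node $j$.
By monotonicity under refinement and \eqref{eq:hsimple}, $D(\widehat\cP)\ge h_{aj}\ge s$.
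Finally, $s/6\ge(N-78)/444\ge N/500$ for $N\ge700$.
\qed

\subsection{Proof of Proposition \ref{prop:second}}

We must show that $\Gamma(\cP)=\sum_\tau w_\tau\Gamma(\tau)$.
For pairs $e,f$ inside supernodes of $\cP$, put $\beta_{ef}=(u_e^\top Xu_f)^2$.
By \eqref{eq:frame} and \eqref{eq:Gamma},
\begin{equation}\label{eq:beta}
\Gamma(\cP)=\sum_{e,f}w_ew_f\beta_{ef}-\sum_ew_e\beta_{ee}.
\end{equation}
We apply the same identity to each $\tau$, keeping the notation $w_e$ for the weights of $\cP$.
If $\tau$ merges two disjoint pairs $e,f$, then
\[
w_\tau\Gamma(\tau)=w_ew_f(\beta_{ef}+\beta_{fe}).
\]
If $\tau$ merges a triple $B\subseteq A$, put $\theta=\mu(B)/\mu(A)$.
A pair $e\subseteq B$ has weight $w_e/\theta$ in $\tau$, and $w_\tau=\theta^2$, so
\[
w_\tau\Gamma(\tau)=\sum_{e,f\subseteq B}w_ew_f\beta_{ef}-\theta\sum_{e\subseteq B}w_e\beta_{ee}.
\]

Two distinct pairs $e,f$ are both merged by exactly one $\tau\in\mathcal T(\cP)$.
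The coefficient of $\beta_{ef}$ in $\sum_\tau w_\tau\Gamma(\tau)$ is therefore $w_ew_f$, as in \eqref{eq:beta}.
For $e\subseteq A$, the term $\beta_{ee}$ arises only from the triples $e\cup\{l\}$ with $l\in A\setminus e$, for which $\theta=w_e+\mu_l/\mu(A)$.
Its coefficient is
\[
-w_e\sum_{l\in A\setminus e}\frac{\mu_l}{\mu(A)}=w_e^2-w_e,
\]
again as in \eqref{eq:beta}.
\qed

\end{document}
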